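\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ttr}{T_{\mathrm{train}}}
\newcommand{\Twa}{T_{\mathrm{wash}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{\bf Contracting tanh Reservoirs of Fixed Size Almost Surely Separate Any Two Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir methods for change point detection pass a time series through a random recurrent network and look for a change in the marginal distribution of the features. Existing theory assumes that such a change occurs, or lets the network grow with the complexity of the process. We prove that a fixed size is enough. Take any two distinct stationary laws of an $\R^d$-valued time series. For almost every tanh echo state network with $N\ge 2d+3$ neurons and a recurrent matrix of operator norm below one, every neuron has a different mean under the two laws. If the observations have a finite exponential moment, $N\ge d+3$ suffices. In contrast, there is a pair of laws on which all networks with $N<d$ fail, and for each $N$ a pair on which all linear networks of size $N$ fail. The separation extends to the conceptor similarity of Gade and Rodu, provided its denominator is regularized and the training window has a density and a length of order $d^2$. Under these conditions, for every change between two aperiodic ergodic processes, their method estimates the change fraction consistently and their bootstrap test has power tending to one. No mixing condition is used, and no rates are claimed.
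\end{abstract}

\section{Introduction}
A time series can change while the distribution of each observation, or of each window of a given length, stays the same. In the at most one change point problem, data $y_1,\ldots,y_\tau\in\R^d$ come from a stationary process with law $P$, and $y_{\tau+1},\ldots,y_T$ from one with law $Q$. When nothing is known about the dependence, the natural hypotheses concern the laws of the entire sequences:
\begin{align}
H_0: P=Q, \qquad\qquad H_A: P\neq Q. \label{eq:hyp}
\end{align}

The conceptor change point (CCP) method of \citet{gade23} drives random echo state networks (ESNs) with the data and compresses their states into one number $S_t$ at each time. It then searches for a change in the marginal distribution of $S_t$. Its consistency theorem takes as a hypothesis that this distribution does change. Whether the method is model agnostic therefore depends on a question left open there: does $P\neq Q$ force a change in the marginal distribution of the features? There is reason for doubt. A reservoir has finitely many weights and a state of fixed dimension, while $P$ and $Q$ may first differ on windows far longer than the number of neurons.

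This paper answers the question for contracting tanh networks whose weights are drawn from a density. For any given $P\neq Q$, the mean activity of a single neuron almost surely differs once the network has $2d+3$ neurons, or $d+3$ neurons under an exponential moment (Theorem \ref{thm:main}). These sizes do not depend on the range of the dependence. The conclusion carries over to the trained conceptor similarity, with a regularized denominator and a training window that has a density (Theorem \ref{thm:ccp}). This gives consistency against every change between aperiodic ergodic laws (Theorem \ref{thm:consistent}). The size $d+3$ is within three neurons of optimal, and no fixed size works for linear reservoirs (Theorem \ref{thm:blind}).

\subsection{Change Point Detection}
Energy and kernel methods \citep{matteson14,arlot19} are sensitive to any change in the distribution of a single observation. Applied to lagged vectors, they see dependence up to a window length chosen in advance. \citet{ryabko10a} locate a change between arbitrary ergodic processes by comparing frequencies over windows and partitions that grow with the sample. Reservoir detectors avoid choosing a window and perform well empirically \citep{gade23,prosperino26}.

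A separate literature shows that few random measurements can separate two objects. One random projection separates two moment determinate distributions \citep{cuesta07}, and so does one random evaluation of an analytic mean embedding \citep{chwialkowski15}. \citet{sontag02} identifies analytic systems with $p$ parameters from $2p+1$ generic experiments. \citet{wieck26} identify $p$-parameter time series models from $2p+1$ random Fourier features of a window whose length is chosen to suit the model. The principle that a nonzero analytic function vanishes on a null set is borrowed from this work. Here the difficulty is to show that the function is nonzero, since one finite-dimensional family of features must serve for all window lengths.

\subsection{Reservoirs and Conceptors}
An ESN with $N$ neurons and weights $\theta=(W,A,b)$ evolves by
\begin{align}
h_t=\tanh(Wh_{t-1}+Ay_t+b), \label{eq:esn}
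\end{align}
with tanh applied coordinatewise \citep{jaeger01}. If $R$ is a second moment matrix of its states, the conceptor with aperture $\alpha>0$ is
\begin{align}
C=R(R+\alpha^{-2}I)^{-1}, \label{eq:conceptor}
\end{align}
which \citet{jaeger14} uses as a signature of the driving pattern.

Universality theorems \citep{grigoryeva18,gonon20} imply that a given pair of processes is separated by some sufficiently large reservoir, whose size depends on the pair. Embedding theorems \citep{hart20} concern deterministic systems and need a size exceeding twice their dimension. To our knowledge, no earlier result gives a size that suffices for every pair of stationary processes.

\section{Methodology}\label{se:method}
Let $\Omega=(\R^d)^{\Z}$, with the product topology and shift $(\sigma y)_t=y_{t+1}$. A stationary law is a shift invariant probability measure on $\Omega$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. The parameter space is
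\[
\Theta_N=\{(W,A,b)\in\R^{N\times N}\times\R^{N\times d}\times\R^N:\ \|W\|<1\}.
\]
For $\theta\in\Theta_N$ and $y\in\Omega$, Equation \ref{eq:esn} has a unique solution $h_t(y;\theta)$, $t\in\Z$, and a run from any initial state approaches it geometrically.

\subsection{ESN Featurization}
A training window $z\in(\R^d)^{T_0}$ has fixed length $T_0=\Twa+\Ttr$. Each of $\mathscr R\geq1$ reservoirs $\theta_j=(W_j,A_j,b_j)$ is run on $z$ from the zero state. The average of $h_th_t'$ over the last $\Ttr$ steps gives the conceptor $C_j=C(\theta_j,z)$ through Equation \ref{eq:conceptor}. The conceptor is then placed in the loop. On the monitored data $y_1,\ldots,y_T$, from any initial states in $[-1,1]^N$,
\begin{align}
h_t^{(j)}&=\tanh\big(W_jC_jh_{t-1}^{(j)}+A_jy_t+b_j\big),\qquad S_t=\frac1{\mathscr R}\sum_{j=1}^{\mathscr R}s\big(h^{(j)}_t,C_j\big),\nonumber\\
s(h,C)&=\frac{h'Ch}{\sqrt{(|Ch|^2+\eta)(|h|^2+\eta)}}. \label{eq:sim}
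\end{align}
Here $\eta>0$ is fixed and may be arbitrarily small. Since $\|W_jC_j\|<1$, the sequence $S_t$ has the stationary version $S(\sigma^ty)$, where
\[
S(y)=\frac1{\mathscr R}\sum_{j=1}^{\mathscr R} s\big(h_0(y;W_jC_j,A_j,b_j),C_j\big).
\]
Write $F_P$ for the distribution function of $S$ under $P$.

This is the featurization of \citet{gade23} with two modifications. They take $\eta=0$, which leaves the cosine undefined at $h=0$. They also use sparse $W$ scaled by its spectral radius, which alone does not guarantee a unique response \citep{yildiz12}. Here the weights are drawn from a density on $\Theta_N$. One example is Gaussian $A$ and $b$ with $W=\rho G/\|G\|$, where $G$ is Gaussian and $\rho$ is uniform on a subinterval of $(0,1)$.

\subsection{Change Point Proposal}
Fix $\kappa\in(0,\frac12)$ and put $q(\delta)=\max\{\sqrt{\delta(1-\delta)},\kappa\}$. Let $\hat F_{a:b}$ be the empirical distribution function of $S_a,\ldots,S_b$, and define
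\begin{align}
K_t=\frac{t(T-t)}{T^2\,q(t/T)}\,\sup_{x}\big|\hat F_{1:t}(x)-\hat F_{(t+1):T}(x)\big|,\qquad K=\max_{1\le t<T}K_t. \label{eq:K}
\end{align}
The estimate $\hat\tau$ is any maximizer.

\subsection{Moving Block Bootstrap}
Blocks of $L$ consecutive observations are drawn from $y_1,\ldots,y_T$, wrapped into a circle, with independent uniform starting points. They are concatenated to length $T$ and passed through the same reservoirs and conceptors. From $B\ge1$ replicates $K_1^*,\ldots,K^*_B$ of the statistic, the test reports $\hat p=B^{-1}\sum_{i}\one\{K_i^*>K\}$.

\section{Theory}\label{se:theory}
For stationary laws $P$ and $Q$, set
\[
N_0=\begin{cases} d+3&\text{if $\E_P e^{a|y_0|}+\E_Q e^{a|y_0|}<\infty$ for some $a>0$},\\ 2d+3&\text{otherwise.}\end{cases}
\]
``Almost every'' parameter refers to Lebesgue measure. All proofs are in the supplement.

\subsection{Separation of Stationary Processes}
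\begin{theorem}\label{thm:main}
Let $P\neq Q$ be stationary laws and let $N\ge N_0$. For almost every $\theta\in\Theta_N$ and every neuron $i$,
\[
\E_P\,h_{0,i}\neq \E_Q\,h_{0,i}\qquad\text{and}\qquad \E_P\,h_{0,i}^2\neq \E_Q\,h_{0,i}^2 .
\]
In particular, the conceptors of $\E_P\,h_0h_0'$ and $\E_Q\,h_0h_0'$ differ at every aperture.
\end{theorem}

Thus four neurons suffice for any two bounded scalar stationary processes, even if they agree on all windows of length $10^6$. The exceptional null set has to depend on the pair, because the mean of one neuron cannot be injective on a two-parameter family of laws.

The proof shows that if separation failed on a set of positive measure, it would fail for a specially designed network with very large feedforward weights. In that network, two neurons wait for a rare event in the input and then reset the other $d$. After a reset these $d$ neurons follow the iterates of a tanh map, and a weak input is accumulated with weights determined by the iterates. Over $k$ steps the weights trace out only a $d$-dimensional subset of $\R^{dk}$. However, the iterates are algebraically independent functions of the bias, and this is enough to recover every mixed moment of the window. Rarer resets give longer windows with the same neurons. One further neuron acts as a readout.

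The conceptor similarity needs an additional argument, because $C$ is a function of the weights and also alters the dynamics.

\begin{theorem}\label{thm:ccp}
Let $P,Q$ be stationary laws, $N\ge N_0$ and $\Ttr\ge N_0(N_0+1)/2$. Fix $\alpha,\eta>0$, $\Twa\ge0$ and $\mathscr R\ge1$. For almost every $(\theta_1,\ldots,\theta_{\mathscr R},z)$:
\begin{enumerate}
\item[(i)] if $P\neq Q$, then $\E_PS\neq\E_QS$, and hence $F_P\neq F_Q$;
\item[(ii)] if the law of $(y_t)_{t\le0}$ under $P$ has no atoms, then $F_P$ is continuous, and likewise for $Q$.
\end{enumerate}
\end{theorem}

For bivariate data with an exponential moment, this asks for $5$ neurons and $15$ training points. If the training window has no density, as with discrete data, arbitrarily small Gaussian noise may be added to that window alone.

\subsection{Consistent Change Point Estimation}
Call an ergodic law \emph{aperiodic} if it is not concentrated on a single periodic orbit. Let $X\sim P$ and $Y\sim Q$ be defined on one probability space, with any dependence between them. Fix $\delta_0\in(0,1)$, let $\tau=\lfloor\delta_0T\rfloor$, and observe $y_t=X_t$ for $t\le\tau$ and $y_t=Y_t$ for $t>\tau$.

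\begin{theorem}\label{thm:consistent}
Let $P,Q$ be stationary, ergodic and aperiodic, and let the sizes be as in Theorem \ref{thm:ccp}. Suppose $z$ has a Lebesgue density; it may depend on $X$ and $Y$. Suppose $(\theta_1,\ldots,\theta_{\mathscr R})$ has a density on $\Theta_N^{\mathscr R}$ and is independent of $(X,Y,z)$. Let $T\to\infty$.
\begin{enumerate}
\item[(i)] If $P=Q$, then $K\to0$ almost surely.
\item[(ii)] If $P\neq Q$, then almost surely
\[
\frac{\hat\tau}{T}\to\delta_0\qquad\text{and}\qquad K\to\frac{\delta_0(1-\delta_0)}{q(\delta_0)}\sup_x|F_P(x)-F_Q(x)|>0 .
\]
If also $L\to\infty$ and $L/T\to0$, then $\hat p\to0$ in probability.
\end{enumerate}
\end{theorem}

No hypothesis is placed on the sequence $S_t$. The number of reservoirs, their size and the training length all stay fixed as $T$ grows.

\subsection{Changes That Smaller or Linear Reservoirs Miss}
\begin{theorem}\label{thm:blind}
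Let $P$ be the law of i.i.d.\ uniform vectors in $[0,1]^d$.
\begin{enumerate}
\item[(i)] There is a bounded stationary ergodic $Q\neq P$ such that, for every $N<d$ and every $\theta\in\Theta_N$, the process $(h_t)_{t\in\Z}$ has the same law under $P$ and $Q$.
\item[(ii)] For every $N$ there is a bounded stationary ergodic $Q\neq P$ with the following property. For all $A$, $b$ and all $W\in\R^{N\times N}$ of spectral radius below one, the stationary solution of $h_t=Wh_{t-1}+Ay_t+b$ has the same marginal distribution under $P$ and $Q$.
\end{enumerate}
\end{theorem}

By part (i), the smallest size that works for all bounded processes lies between $d$ and $d+3$. By part (ii), a linear reservoir of fixed size misses some changes whatever function of its current state is monitored. Linear reservoirs with polynomial readouts are universal when $N$ may grow \citep{gonon20}, so this advantage of tanh is not visible in universality theorems.

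\section{Discussion}
A contracting random tanh reservoir of fixed size almost surely turns any given change in the law of a stationary process into a change in mean. For the CCP method as specified in Section \ref{se:method}, this replaces an assumption on the features by the hypothesis $P\neq Q$ of Equation \ref{eq:hyp}.

The results are qualitative and assume exact arithmetic. If $P$ and $Q$ agree on windows of length $k$, contraction gives $|\E_Ph_0-\E_Qh_0|\le2\sqrt N\|W\|^k$. Changes at long lags may therefore need very long samples, and larger reservoirs may well give larger signals. The level of the bootstrap test is not addressed, and over all ergodic processes no homogeneity test can drive both error probabilities to zero \citep{ryabko10b}. The exact minimal size remains open, as do the need for $2d+3$ neurons under heavy tails, the case $\eta=0$, and reservoirs that do not contract.

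\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\section*{Proofs}
The proof of Theorem \ref{thm:main} has three parts. Lemma \ref{lem:analytic} extends an identity between expectations to networks with arbitrarily large feedforward weights. Lemmas \ref{lem:filter}--\ref{lem:window} use such a network to read the data between two resets. Lemma \ref{lem:core} assembles these windows into the law of the process.

Let $\mathcal W_N$ be the set of matrices $W$ with $\|DWD^{-1}\|<1$ for some positive diagonal $D$ \citep{buehner06}. It is open and star-shaped about zero, hence connected. Rescaling the blocks of $D$ shows that it contains every block triangular matrix whose diagonal blocks lie in the corresponding sets $\mathcal W_n$. For $W\in\mathcal W_N$ the update in Equation \ref{eq:esn} contracts the norm $|Dx|$, so $h_t$ is still uniquely defined.

We often use the following \emph{limit principle}. Suppose the update maps of a cube are contractions with a common constant $\rho<1$ and converge pointwise at each time. Then the solutions converge, because each is within $O(\rho^j)$ of a composition of $j$ update maps. In particular, $h_0$ is jointly continuous in $(y,\theta)$.

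Write the rows of $A$ as $r_ie_i$, with gains $r_i\ge0$ and unit directions $e_i\in\R^d$. We hold the directions fixed and vary only $(W,r,b)$, which avoids moment conditions in the first lemma.

\begin{lemma}\label{lem:analytic}
Fix $e_1,\ldots,e_N$, a finite signed measure $\mu$ on $\Omega$, and a real analytic function $\phi$ on $\R^N\times\R^m$. Then $(W,r,b,c)\mapsto\int\phi(h_0,c)\,d\mu$ is real analytic on $\mathcal W_N\times(0,\infty)^N\times\R^N\times\R^m$. It remains continuous when $r_i=0$ is allowed.
\end{lemma}
\begin{proof}
Continuity follows from the limit principle and dominated convergence. Fix $\vartheta^0=(W^0,r^0,b^0)$ with positive gains and $\|DW^0D^{-1}\|<1$. Let $\mathcal X$ be the Banach space of bounded measurable $H:\Omega\to\C^N$, with norm $\sup_y|DH(y)|$. The state $H^0=h_0(\cdot\,;\vartheta^0)$ is a fixed point, at $\vartheta=\vartheta^0$, of
\[
\Phi(H,\vartheta)(y)=\tanh\big(WH(\sigma^{-1}y)+Ay_0+b\big).
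\]
For complex $(H,\vartheta)$ near $(H^0,\vartheta^0)$, the $i$th argument of tanh is $\zeta+r_iu$. Here $u=e_i\cdot y_0$ is real, $|\zeta|\le B_0$ for a constant $B_0$, and $\operatorname{Im}\zeta$ is uniformly small. If $|u|\ge2(B_0+1)/r_i^0$, the real part of the argument has modulus at least $1$. Otherwise its imaginary part has modulus at most $\pi/4$, once the neighborhood is small enough. In both regions tanh is holomorphic and bounded by $2$.

So $\Phi$ is bounded and holomorphic for each $y$, and is therefore holomorphic as a map into $\mathcal X$. At the base point, $\|\partial_H\Phi\|\le\|DW^0D^{-1}\|<1$. The implicit function theorem gives a holomorphic branch $\vartheta\mapsto H(\vartheta)\in\mathcal X$ of fixed points. By local uniqueness it commutes with complex conjugation, so it equals $h_0$ for real $\vartheta$. Finally, $\phi$ extends holomorphically near each compact set $[-1,1]^N\times\{c\}$, and we integrate.
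\end{proof}

\begin{definition}
A finite signed measure $\mu$ on $\Omega$ is \emph{invisible} along $(e_1,\ldots,e_n)$ if its image under $h_0$ is zero for every network of $n$ neurons with these directions and $(W,r,b)\in\mathcal W_n\times[0,\infty)^n\times\R^n$.
\end{definition}

For a unit vector $e$ and $|\lambda|<1$, let $Z_t=Z_t(y;\lambda)$ be the one-neuron filter
\begin{align}
Z_t=\tanh(\lambda Z_{t-1}+e\cdot y_t). \label{eq:Z}
\end{align}

\begin{lemma}\label{lem:filter}
If $Z_0(y;\lambda)=Z_0(\tilde y;\lambda)$ for uncountably many $\lambda$, then $e\cdot y_t=e\cdot\tilde y_t$ for all $t\le0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:analytic} with $\mu=\delta_y-\delta_{\tilde y}$, equality holds for all $\lambda$. Taking $\lambda=0$ gives $e\cdot y_0=e\cdot\tilde y_0$. Equation \ref{eq:Z} then gives $Z_{-1}(y;\lambda)=Z_{-1}(\tilde y;\lambda)$ for all $\lambda\neq0$, and we repeat.
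\end{proof}

The orbit of a neuron after a reset is described by the following functions of $b\in\R$:
\begin{align}
p_0=1,\qquad g_j=\tfrac12p_{j-1}+b,\qquad p_j=\tanh g_j\qquad(j\ge1). \label{eq:clock}
\end{align}
Since $p_1<p_0$ and the recursion is increasing, $g_j(b)$ decreases strictly in $j$ to a limit $g_\infty(b)$. The next proof studies the poles of iterated tanh, an idea used by \citet{fefferman94} to identify feedforward networks.

\begin{lemma}\label{lem:indep}
The functions $p_1,p_2,\ldots$ are algebraically independent over $\C$.
\end{lemma}
\begin{proof}
We construct connected open sets $\C=D_0\supset D_1\supset\cdots\supset\R$ such that $p_j$ is meromorphic on $D_{j-1}$ and has a pole $\beta_j$ there. This is clear for $j=1$. Given it for $j$, let $D_j$ be $D_{j-1}$ with the discrete set of poles of $p_j$ removed. Then $D_j$ is connected and contains $\R$. The function $g_{j+1}$ is holomorphic on $D_j$ and has a pole at $\beta_j$. Near $\beta_j$ it takes every sufficiently large value, including odd multiples of $i\pi/2$. So $p_{j+1}$ is meromorphic on $D_j$ and has a pole there.

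The function $p_1$ is nonconstant. Suppose $p_{j+1}$ is algebraic over $\C(p_1,\ldots,p_j)$. Then so is $E=\exp(2g_{j+1})=(1+p_{j+1})/(1-p_{j+1})$. Thus $\sum_{l=0}^na_lE^l=0$, where $n\ge1$, the $a_l$ are polynomials in $p_1,\ldots,p_j$, and $a_n\not\equiv0$. This identity extends from $\R$ to $D_j$. The $a_l$ are meromorphic at $\beta_j$, so
\[
|E|\le1+\max_{l<n}|a_l/a_n|=O(|b-\beta_j|^{-m})
\]
for some $m$. But $g_{j+1}$ has a pole at $\beta_j$, so $E$ has an essential singularity there. This is a contradiction.
\end{proof}

For $k\ge1$ and $c\in\R$, define
\[
E_k(c)=\{Z_{-k-2}>c,\ \text{ and } Z_t\le c\ \text{ for } -k-1\le t\le-3\}.
\]
The last step of the next lemma is the Cram\'er--Wold argument for directions that lie on no algebraic hypersurface \citep{lin93,cuesta07}.

\begin{lemma}\label{lem:window}
Let $P,Q$ be stationary laws with a finite exponential moment. Suppose $\mu=P-Q$ is invisible along $(e_1,\ldots,e_{d+2})$, where $e_1,\ldots,e_d$ is a basis. Define $Z$ with $e=e_{d+1}$ and $\lambda\in(0,1)$, and suppose $(P+Q)(Z_0=c)=0$. Then for every $k\geq1$ and every bounded measurable $f$,
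\begin{align}
\int_{E_k(c)}f(Z_0,y_{1-k},\ldots,y_0)\,d\mu=0. \label{eq:window}
\end{align}
\end{lemma}
\begin{proof}
Put $u_t=(e_i\cdot y_t)_{i\le d}$ and let $\one\in\R^d$ be the vector of ones. For $\epsilon,J,\Lambda>0$ and $b\in\R^d$, consider the network made of the filter $Z$, a trigger $U$, and $d$ neurons $x$:
\begin{align*}
U_t&=\tanh\big(\Lambda(Z_{t-1}-c)\big),\\
x_t&=\tanh\big(\tfrac12x_{t-1}+b+\epsilon u_t+\tfrac J2(1+U_{t-1})\one\big).
\end{align*}
Its recurrent matrix is triangular with diagonal $(\lambda,0,\frac12,\ldots,\frac12)$, so it lies in $\mathcal W_{d+2}$. Hence $\mu$ has zero image under $(Z_0,x_0)$. We take three successive limits, each justified by the limit principle and dominated convergence.

\emph{Step 1: $\Lambda\to\infty$.} Almost everywhere, $\frac12(1+U_{t-1})\to\chi_t:=\one\{Z_{t-2}>c\}$ for all $t$. So $\mu$ has zero image under $(Z_0,G^J)$, where
\[
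x_t=\tanh\big(\tfrac12x_{t-1}+b+\epsilon u_t+J\chi_t\one\big),\qquad G^J=\artanh x_0=\tfrac12x_{-1}+b+\epsilon u_0+J\chi_0\one .
\]

\emph{Step 2: $J\to\infty$.} The state converges to the solution of the reset recursion
\[
x_t=\one\ \text{ if }\chi_t=1,\qquad\quad x_t=\tanh\big(\tfrac12x_{t-1}+b+\epsilon u_t\big)\ \text{ if }\chi_t=0 .
\]
For this solution put $G_\epsilon=\frac12x_{-1}+b+\epsilon u_0$. Let $\psi$ be continuous with compact support. Whichever value $\chi_0$ takes,
\[
\psi(Z_0,G^J)+\psi(Z_0,G^J-J\one)\to\psi(Z_0,G_\epsilon).
\]
So $\mu$ has zero image under $(Z_0,G_\epsilon)$.

\emph{Step 3: $\epsilon\to0$.} The event $E_k(c)$ says that the last reset before time $0$ is at time $-k$. On this event, the chain rule gives
\[
\frac{G_{\epsilon,i}-g_k(b_i)}{\epsilon}\to\Gamma_i:=\sum_{j=1}^k\gamma_j(b_i)\,u_{j-k,i},\qquad \gamma_j=\prod_{l=j}^{k-1}\frac{1-p_l^2}{2},
\]
with $\gamma_k=1$. Off this event, $G_{\epsilon,i}\to g_{k'}(b_i)$ for some $k'\in\{1,2,\ldots,\infty\}\setminus\{k\}$, where $k'=\infty$ means that there is no reset. Since $g_{k'}(b_i)\neq g_k(b_i)$, the quotient above then diverges. Applying $\psi$ to $Z_0$ and these $d$ quotients, we conclude that the restriction of $\mu$ to $E_k(c)$ has zero image under $(Z_0,\Gamma_1,\ldots,\Gamma_d)$.

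\emph{Step 4: moments.} Fix a bounded measurable $\varphi$ and nonnegative integers $m_1,\ldots,m_d$. For all $b\in\R^d$,
\begin{align}
\int_{E_k(c)}\varphi(Z_0)\prod_{i=1}^d\Gamma_i^{m_i}\,d\mu=0. \label{eq:poly}
\end{align}
The left side is a polynomial in the $d(k-1)$ quantities $\gamma_j(b_i)$ with $j<k$. Its coefficients are positive multiples of the moments
\[
\int_{E_k(c)}\varphi(Z_0)\prod_{i,j}u_{j-k,i}^{\,n_{ij}}\,d\mu,\qquad\text{where }\sum_{j=1}^kn_{ij}=m_i .
\]
Distinct arrays $(n_{ij})$ give distinct monomials, since $m_i$ and $n_{i1},\ldots,n_{i,k-1}$ determine $n_{ik}$.

We have $2\gamma_j/\gamma_{j+1}=1-p_j^2$, so $\gamma_1,\ldots,\gamma_{k-1}$ are algebraically independent by Lemma \ref{lem:indep}. The $b_i$ vary independently, so the polynomial in Equation \ref{eq:poly} is zero. Thus all moments of the image of $\varphi(Z_0)\one_{E_k(c)}\,\mu$ under $(u_{1-k},\ldots,u_0)$ vanish. By H\"older's inequality this image has a finite exponential moment. Its Fourier transform is therefore analytic, and so identically zero. As $\varphi$ is arbitrary and $u_t$ determines $y_t$, Equation \ref{eq:window} follows.
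\end{proof}

We now decompose according to the last reset, in the manner of a Kakutani tower.

\begin{lemma}\label{lem:core}
Let $P\neq Q$ be stationary laws and let $n=N_0-1$. For almost every choice of directions, $\mu=P-Q$ is not invisible along $(e_1,\ldots,e_n)$.
\end{lemma}
\begin{proof}
First assume the exponential moment, so that $n=d+2$. Statements about almost every $y$ refer to $P+Q$.

\emph{Choice of filter.} For almost every choice of directions, $e_1,\ldots,e_d$ is a basis. By Fubini's theorem, $e=e_{d+1}$ also has the property that, for almost every $y$, $e\cdot y_s=e\cdot y_t$ implies $y_s=y_t$. Fix such directions. By Lemma \ref{lem:filter} and Fubini's theorem, there is $\lambda\in(0,1)$ such that, for almost every $y$, $Z_t=Z_{t-k}$ implies $y_s=y_{s-k}$ for all $s\le t$. The events $\{y_s=y_{s-k}\text{ for all }s\le t\}$ decrease in $t$ and have equal measure, so they agree up to null sets. Hence, almost everywhere,
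\begin{align}
Z_t=Z_{t-k}\quad\Longleftrightarrow\quad\sigma^ky=y. \label{eq:periodic}
\end{align}

Suppose $\mu$ is invisible. Let $\mathcal C\subset\R$ be a countable dense set containing no atom of $Z_0$, so that Equation \ref{eq:window} holds for every $c\in\mathcal C$. Since $Z_{t-1}=(\artanh Z_t-e\cdot y_t)/\lambda$, the function $f$ there may also depend on $Z_{-k},\ldots,Z_{-1}$. We show that $\mu=0$.

\emph{Periodic sequences.} By Equation \ref{eq:periodic}, multiplying $f$ by $\one\{Z_{-k}=Z_0\}$ restricts the integral to sequences with $\sigma^ky=y$. Such a sequence is determined by $y_{1-k},\ldots,y_0$. Hence $|\mu|(\{\sigma^ky=y\}\cap E_k(c))=0$.

For almost every $y$ of least period $k$, the filter takes $k$ distinct values in each period. The shift of $y$ that places the largest of them at time $-k-2$ lies in $E_k(c)$ for some $c\in\mathcal C$. Since $|\mu|$ is shift invariant, it gives the periodic sequences no mass.

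\emph{Other sequences.} Let $M=\sup_{t\in\Z}Z_t$. The quantities $\sup_{t\le s}Z_t$ and $\sup_{t\ge s}Z_t$ are monotone and stationary in $s$, so both equal $M$ almost everywhere. By Equation \ref{eq:periodic} and the previous step, the $Z_t$ are all distinct $|\mu|$-almost everywhere. The events $\{Z_t=M\}$ are then essentially disjoint and have equal $|\mu|$-measure. So they are $|\mu|$-null.

Fix $m\ge2$ and a bounded measurable $f$ of $(Z_0,y_{1-m},\ldots,y_0)$. Summing Equation \ref{eq:window} over $k\ge m$ gives
\begin{align}
\int f\,\one\Big\{\max_{-m-1\le t\le-3}Z_t\le c<M\Big\}\,d\mu=0\qquad(c\in\mathcal C). \label{eq:sum}
\end{align}
The variable $V=\max_{-m\le t\le0}Z_t$ is a function of the arguments of $f$. Take a finite grid in $\mathcal C$ that reaches beyond both ends of $[-1,1]$, and let $\bar V$ be the least grid point with $\bar V\ge V$. Apply Equation \ref{eq:sum} to $f\,\one\{\bar V=c\}$ and sum over the grid. This yields
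\[
\int f\,\one\{Z_{-m-1}\le\bar V<M\}\,d\mu=0 .
\]
As the mesh tends to zero, $\bar V$ tends to $V$ from above, and $V<M$ holds $|\mu|$-almost everywhere. Therefore $\int f\,\one\{Z_{-m-1}\le V\}\,d\mu=0$, and by stationarity
\[
\Big|\int f\,d\mu\Big|\le\sup|f|\cdot|\mu|\Big(Z_0>\max_{1\le t\le m+1}Z_t\Big).
\]
Keep $f$ fixed and let $m\to\infty$. The measure on the right has limit at most $|\mu|(Z_0=M)=0$. So $\mu$ vanishes on all finite windows and $P=Q$, a contradiction.

\emph{No moment assumption.} Now $n=2d+2$. Suppose $e_1,\ldots,e_d$ is a basis and $\mu$ is invisible. Let the first $d$ neurons compute $v_t=(\tanh(e_i\cdot y_t))_{i\le d}$. Give the other $d+2$ neurons zero input gain, and feed them $v_{t-1}$ through an arbitrary block of $W$. They then form an arbitrary network of $d+2$ neurons driven by the delayed process $v$. So the difference of the two laws of $v$ is invisible along every choice of $d+2$ directions. As $v$ is bounded and stationary, the first case shows that these laws agree. Since $v_t$ determines $y_t$, again $P=Q$.
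\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By symmetry it suffices to treat neuron $N$. Let $\mu=P-Q$, let $n=N_0-1<N$, and let $\phi(x)$ be $x$ or $x^2$. Fix directions whose first $n$ members satisfy Lemma \ref{lem:core}. Suppose $\int\phi(h_{0,N})\,d\mu$ vanishes on a set of $(W,r,b)$ of positive measure. By Lemma \ref{lem:analytic}, it then vanishes on all of $\mathcal W_N\times[0,\infty)^N\times\R^N$.

Let the first $n$ neurons form an arbitrary network with state $x_t$. Let neuron $N$ compute $\tanh(\xi\cdot x_{t-1}+\beta)$, and set all remaining weights to zero. With $\psi=\phi\circ\tanh$, stationarity gives $\int\psi(\xi\cdot x_0+\beta)\,d\mu=0$ for all $\xi$ and $\beta$. Differentiating $m$ times along the ray through $\xi$, at the origin, gives
\[
\psi^{(m)}(\beta)\int(\xi\cdot x_0)^m\,d\mu=0 .
\]
As $\psi$ is not a polynomial, all these moments vanish. The image of $\mu$ under $x_0$ has compact support, so it is zero. Thus $\mu$ is invisible, contrary to Lemma \ref{lem:core}.

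The exceptional set of $(W,r,b)$ is therefore null for almost every choice of directions. Polar coordinates on the rows of $A$ and Fubini's theorem give the result. The statement on conceptors holds because $R\mapsto C=I-\alpha^{-2}(R+\alpha^{-2}I)^{-1}$ is injective.
\end{proof}

For Theorem \ref{thm:ccp}, we show that varying the training window makes the conceptor a free parameter.

\begin{lemma}\label{lem:conceptor}
Let $\mu$ be a finite signed measure on $\Omega$. Let $N\ge n+1$ and $\Ttr\ge(n+1)(n+2)/2$, and fix $e_1,\ldots,e_N$. Suppose that for a single reservoir, $\int S\,d\mu=0$ for all $(W,r,b,z)$ with $\|W\|<1$ and positive gains. Then $\mu$ is invisible along $(e_1,\ldots,e_n)$.
\end{lemma}
\begin{proof}
By continuity, zero gains are allowed. Set to zero every weight that involves a neuron beyond the first $n+1$. This pads the states and the conceptor with zeros and does not affect $s$, so we may assume $N=n+1$.

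Let $\mathrm{Sym}$ be the space of symmetric $N\times N$ matrices. Because $\eta>0$, Lemma \ref{lem:analytic} shows that
\[
\Psi(\tilde W,r,b,C)=\int s\big(h_0(y;\tilde W,A,b),C\big)\,d\mu(y)
\]
is analytic on the connected set $\mathcal W_N\times(0,\infty)^N\times\R^N\times\mathrm{Sym}$. By hypothesis it vanishes on the image of
\begin{align}
(W,r,b,z)\mapsto(WC,r,b,C),\qquad C=C(\theta,z). \label{eq:map}
\end{align}

We claim this map is a submersion at some point. Take $W=0$ and $b=0$. Choose $v$ with $e_i\cdot v\neq0$ for all $i$, and gains for which the numbers $\omega_i=r_ie_i\cdot v$ are linearly independent over $\mathbb Q$. For training inputs $z_t=u_tv$ with $u_t\in\R$,
\[
R=\frac1{\Ttr}\sum_{t=\Twa+1}^{T_0}w(u_t)w(u_t)',\qquad w(u)=(\tanh\omega_iu)_{i\le N}.
\]
The functions $e^{2\omega_iu}$ are algebraically independent, and hence so are the $w_i$. It follows that the vectors $w(u)$ span $\R^N$. Also, no nonzero quadratic form in $w(u)$ is constant, so the matrices $\frac{d}{du}\{w(u)w(u)'\}$ span $\mathrm{Sym}$.

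Since $\Ttr\ge N(N+1)/2$, some choice of $(u_t)$ makes $R$ invertible, and some choice makes $\partial_zR$ onto $\mathrm{Sym}$. Each condition says that an analytic function is nonzero, so both hold at a common point. There $C$ is invertible, and $\partial_zC$ is onto because $R\mapsto C$ is a local diffeomorphism. At $W=0$ the differential of $WC$ is $(dW)C$. The differential of the map in Equation \ref{eq:map} is thus block triangular and onto, which proves the claim.

So $\Psi$ vanishes on an open set, and hence identically, including at zero gains. Let the first $n$ neurons form an arbitrary network with state $x$, and let neuron $N$ be constant and equal to $\frac12$. Take $C=\Lambda aa'$ with $a=(\xi,2c)\neq0$. As $\Lambda\to\infty$, we have $s(h,C)\to|a\cdot h|/\big(|a|\sqrt{|h|^2+\eta}\big)$, and $|s|\le1$. Therefore
\[
\int|\xi\cdot x_0+c|\,\big(|x_0|^2+\tfrac14+\eta\big)^{-1/2}\,d\mu=0\qquad\text{for all }\xi,c .
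\]
Let $\nu$ be the image of $\mu$ under $x_0$, multiplied by the positive weight $(|x|^2+\frac14+\eta)^{-1/2}$. Two distributional derivatives in $c$ show that every one-dimensional projection of $\nu$ is zero. Hence $\nu=0$, and $\mu$ is invisible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ccp}]
Let $n=N_0-1$, and fix the directions of all reservoirs. For any finite signed measure $\mu$, the integral $\int S\,d\mu$ is analytic in the remaining weights and $z$, on a connected open set. This follows from Lemma \ref{lem:analytic}, since $C(\theta,z)$ is analytic. Suppose the integral vanishes identically. By continuity we may set all weights of reservoirs $2,\ldots,\mathscr R$ to zero, which makes their similarities zero. Lemma \ref{lem:conceptor} then shows that $\mu$ is invisible along the first $n$ directions of the first reservoir. So if $\mu$ is not invisible along those directions, $\int S\,d\mu\neq0$ for almost every value of the remaining parameters.

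Taking $\mu=P-Q$, Lemma \ref{lem:core} and Fubini's theorem give (i). For (ii), let $y$ and $\tilde y$ differ at some time $t\le0$. By Lemma \ref{lem:filter}, $\delta_y-\delta_{\tilde y}$ is not invisible along any directions that span $\R^d$. So $S(y)\neq S(\tilde y)$ for almost every parameter. If the past has no atoms under $P$, then $P\otimes P$-almost every pair has different pasts. By Fubini's theorem, $(P\otimes P)\{S(y)=S(\tilde y)\}=0$ for almost every parameter, which means that $F_P$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
The past has no atoms under $P$ or $Q$. Indeed, an atom would recur, by Poincar\'e's theorem, and so be periodic. By the argument before Equation \ref{eq:periodic}, its periodic extension would have positive mass. Ergodicity would then concentrate the law on that orbit.

The vector $(\theta_1,\ldots,\theta_{\mathscr R},z)$ has a density, so the conclusions of Theorem \ref{thm:ccp} hold almost surely. By the ergodic theorem, the empirical measures of $(\sigma^tX)_{t\geq1}$ and $(\sigma^tY)_{t\geq1}$ almost surely converge weakly to $P$ and $Q$. This last event does not involve the weights or $z$. Fix an outcome with all these properties.

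\emph{The statistic.} The function $S$ is continuous on $\Omega$. By contraction and uniform continuity of $s$ on the cube, there are $\epsilon_j\to0$ such that two runs sharing their last $j$ inputs have similarities within $\epsilon_j$. Hence $|S_t-S(\sigma^tX)|\le\epsilon_t$ for $t\le\tau$, and $|S_t-S(\sigma^tY)|\le\epsilon_{t-\tau}$ for $t>\tau$. Since $F_P$ and $F_Q$ are continuous,
\[
G_T(\delta,x):=\frac1T\sum_{t\le\delta T}\one\{S_t\le x\}\ \to\ G(\delta,x):=\min(\delta,\delta_0)F_P(x)+(\delta-\delta_0)_+F_Q(x)
\]
for each $(\delta,x)\in[0,1]\times\R$. The convergence is uniform, because $G_T$ is monotone in both arguments, $G$ is continuous, and the similarities are bounded. Equation \ref{eq:K} can be written as
\[
K_t=\frac{\sup_x|G_T(\delta,x)-\delta\,G_T(1,x)|}{q(\delta)},\qquad\delta=t/T .
\]
As $q\ge\kappa$, we obtain $\max_t|K_t-k(t/T)|\to0$, where
\[
k(\delta)=\frac{\min(\delta,\delta_0)\,\{1-\max(\delta,\delta_0)\}}{q(\delta)}\,\sup_x|F_P(x)-F_Q(x)| .
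\]
If $P=Q$ then $k=0$, which proves (i). If $P\neq Q$, the supremum is positive by Theorem \ref{thm:ccp}. The function $\delta/q(\delta)=\min\{\sqrt{\delta/(1-\delta)},\delta/\kappa\}$ is strictly increasing, and by symmetry $(1-\delta)/q(\delta)$ is strictly decreasing. So the continuous function $k$ has a unique maximum at $\delta_0$. This gives the limits of $\hat\tau/T$ and $K$.

\emph{The bootstrap.} Let $\iota(t)$ be the original index of the observation placed at position $t$. Each $\iota(t)$ is uniform on $\{1,\ldots,T\}$, and different blocks are independent. Given the data, the average $T^{-1}\sum_{t\le\delta T}\one\{S_{\iota(t)}\le x\}$ therefore has mean tending to $\delta G(1,x)$ and variance at most $\lceil T/L\rceil L^2/T^2\to0$.

Fix $j$. At all but $2j\lceil T/L\rceil=o(T)$ positions, the last $j$ resampled inputs are the last $j$ original inputs at time $\iota(t)$. At those positions the bootstrap similarity is within $\epsilon_j$ of $S_{\iota(t)}$. Since $j$ is arbitrary and $G$ is continuous, the bootstrap version of $G_T(\delta,x)$ converges in conditional probability to $\delta G(1,x)$. By monotonicity the convergence is again uniform, so $K^*\to0$ in conditional probability. As $K$ has a positive limit, the conditional expectation of $\hat p$ tends to zero almost surely.
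\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Let $\Pi(\xi_1,\ldots,\xi_k)$ be a nonzero real homogeneous polynomial on $(\R^d)^k$ that vanishes whenever some $\xi_j=0$. Take a nonzero smooth $\psi$ with compact support in $(0,1)^{dk}$, and put $g=\Pi(\partial)\psi$. Scale $\psi$ so that $|g|\le1$. The Fourier transform $\hat g$ is a nonzero constant times $\Pi\hat\psi$. So $g\neq0$ and $\int g=0$, and integrating out any one of the $k$ vectors gives zero.

Let $Q$ be the law of a concatenation of independent blocks of length $k$ with density $1+g$ on the unit cube, shifted by a uniform random phase. It is stationary. It is ergodic because, given the phase, it is ergodic for $\sigma^k$, and an invariant set has the same probability under every phase. A window of length $k$ has density $1+g/k$, so $Q\neq P$.

Given the phase, characteristic functions factor over blocks. Therefore
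\begin{align}
\E_P\exp\Big(i\sum_t\xi_t\cdot y_t\Big)=\E_Q\exp\Big(i\sum_t\xi_t\cdot y_t\Big) \label{eq:cf}
\end{align}
for every absolutely summable sequence $(\xi_t)$ such that $\Pi$ vanishes on each run of $k$ consecutive terms.

(i) Take $k=d$ and $\Pi=\det(\xi_1,\ldots,\xi_d)$. If $N<d$, then Equation \ref{eq:cf} holds whenever all $\xi_t$ lie in the row space of $A$. So $(Ay_t)_{t\in\Z}$ has the same law under $P$ and $Q$, and $(h_t)_{t\in\Z}$ is a function of this process.

(ii) Take $k=2N+1$, let $\zeta_j$ be the first coordinate of $\xi_j$, and put
\[
\Pi=\det(\zeta_{i+j+1})_{0\le i,j\le N}\ \prod_{j=1}^{k}\zeta_j .
\]
For any $v\in\R^N$, we have $v\cdot h_0=\text{const}+\sum_t\xi_t\cdot y_t$ with $(\xi_t)$ absolutely summable. Here $\xi_t=0$ for $t>0$, and $\zeta_t=v'W^{-t}a$ for $t\le0$, where $a$ is the first column of $A$. On a run that includes a positive time, the product in $\Pi$ vanishes. On any other run, the $(N+1)\times(N+1)$ matrix has entries $(v'W^{m+N-i})(W^{N-j}a)$ for some $m\ge0$, so its rank is at most $N$. Equation \ref{eq:cf} thus applies for every $v$, and $h_0$ has the same distribution under $P$ and $Q$.
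\end{proof}

\end{document}
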